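\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KLD}{\mathcal{KLD}}
\newcommand{\intco}[1]{{\left[#1\right[}}
\newcommand{\intoo}[1]{{\left]#1\right[}}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title[A Short Proof of Robust Controller Refinement]{A Short Proof of Robust Controller Refinement under Contractive Alternating Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controller refinement turns a controller for a symbolic model into a
controller for the system that the model describes. Rungger and Tabuada
showed that this step preserves \emph{practical input-output dynamical
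stability}, once the input cost is enlarged to cover the mismatch between
concrete and symbolic inputs. Their theorem assumes a contractive alternating
input-output simulation relation whose least precision is attained, and a
tight relation for the symbolic controller. We give a short, self-contained
proof under the same hypotheses and for the same closed loop. The proof
constructs no decay function. Instead, a locally finite sum moves into the
gain whatever the constant offset does not absorb. As a by-product, for every
offset above an explicit threshold, any exponential decay rate can be
prescribed if the gain is chosen accordingly.
\end{abstract}
\maketitle

\section{Introduction}

A controller for a cyber-physical system (CPS) is often designed on a symbolic
model and then refined to the concrete system. The refinement is useful only
if it retains the guarantees of the design. Rungger and Tabuada~\cite{RT}
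consider the guarantee of \emph{practical input-output dynamical stability}
(pIODS): up to a constant offset, the output cost is bounded by a fading
record of past input costs. Their main result, \cite[Theorem~5]{RT}, states
that refinement along a contractive alternating input-output simulation
relation preserves pIODS, under two technical conditions on the relations and
with the input mismatch counted as an input cost.

In this paper we give a simpler proof of that theorem. The original argument
composes two alternating simulation relations, derives an ordinary simulation
relation from the result, and uses it to construct matching behaviors
\cite[Lemmas~2--4, Theorem~3]{RT}. It bounds the error along these behaviors
with a discrete-time version of a lemma of Gr\"une~\cite{Gru02}. It then
assembles a new decay function by means of three lemmas on comparison
functions \cite[Corollary~1, Theorem~4, Lemmas~5--7]{RT}.

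Two observations remove most of this work. First, a behavior of the closed
loop already has the matching symbolic behavior as one of its components, so
there is nothing to simulate. Second, practical stability does not call for a
new decay function. The effect of a disturbance of bounded size exceeds a
suitable offset for only a bounded number of steps. These finitely many
excesses can be added to the gain with whatever weights we like, and the
weights determine the decay rate.

In summary: 1) we prove \cite[Theorem~5]{RT} under its original hypotheses,
from two elementary lemmas and without using any outside result; 2) under
these hypotheses, we show that for every offset above an explicit threshold
the refined closed loop is pIODS with any prescribed exponential rate, for a
gain that depends on the rate and the offset.

\subsection{Related work}

The definitions, the theorem and the refined controller are due to Rungger and
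Tabuada~\cite{RT}; see also~\cite{RT14}. Statement numbers and comparisons
refer to the 2013 arXiv version of~\cite{RT}. Their framework combines
input-to-state dynamical stability~\cite{Gru02} with alternating
simulation~\cite{AHKV98,Tab09}. Mizoguchi and Ushio~\cite{MU16} take the
refined controller as the starting point of an output feedback design. We are
not aware of a proof of the theorem by a route other than the original one.

Several ingredients below are familiar. Lemma~\ref{l:step} is the usual
chaining of alternating simulations, as in \cite[Lemma~2]{RT}. We state it for
a larger set of inputs so that it also yields non-blocking. Bounding a stable
linear recursion by a discounted maximum with a slower rate is standard, see
\cite[Theorem~3]{RT} and \cite[Remark~4]{KM20}.

Lemma~\ref{l:gain} is an elementary relative of Sontag's lemma on
$\mathcal{KL}$ estimates \cite[Proposition~7]{Son98}, see also~\cite{Kel14}.
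That lemma obtains exponential decay by rescaling the output, whereas we pay
with an offset. Summing truncated terms is a device from classical converse
Lyapunov theory~\cite{Yos66}. What we add is the use of this device in place
of the comparison function calculus of~\cite{RT}.

\section{Preliminaries}

We write $\N=\{0,1,2,\ldots\}$, $[0;t]=\{0,\ldots,t\}$ and
$[y]_+=\max\{y,0\}$. For a relation
$H\subseteq X_1\times X_2\times U_1\times U_2$, the set $H_X$ is its
projection to $X_1\times X_2$. Two classes of comparison functions are needed:
\begin{itemize}
\item $\K$ consists of the continuous, strictly increasing maps
$\gamma:\R_{\ge0}\to\R_{\ge0}$ with $\gamma(0)=0$;
\item $\KLD$ consists of the maps $\mu:\R_{\ge0}\times\N\to\R_{\ge0}$ such
that $\mu(\cdot,t)\in\K$ for all $t$, $\mu(c,\cdot)$ decreases strictly to
zero for all $c>0$, $\mu(c,0)=c$ and $\mu(c,s+t)=\mu(\mu(c,s),t)$.
\end{itemize}
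In particular, $(c,t)\mapsto q^tc$ belongs to $\KLD$ for every
$q\in\intoo{0,1}$.

\section{Robustness for CPS}

This section and Sections~\ref{ss:asr} and~\ref{ss:comp} recall the setting
of~\cite{RT}.

\begin{definition}
A \emph{system} $S=(X,X_0,U,r)$ has a state set $X$, initial states
$X_0\subseteq X$, an input set $U=U^c\times U^d$ with non-empty factors, and a
set-valued transition map $r:X\times U\rightrightarrows X$. A \emph{behavior}
is a pair of infinite sequences $(\xi,\nu)$ of states and inputs with
$\xi_0\in X_0$ and $\xi_{t+1}\in r(\xi_t,\nu_t)$ for all $t\in\N$. A state is
\emph{reachable} if finitely many transitions lead to it from $X_0$.
\end{definition}

An input $u=(u^c,u^d)$ consists of a control and a disturbance. We put
\[
U^c(x):=\{u^c\in U^c\mid \forall u^d\in U^d: r(x,(u^c,u^d))\neq\emptyset\}.
\]

\begin{definition}
Let $I,O:X\times U\to\R_{\ge0}$ be input and output \emph{cost functions}, and
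let $\gamma\in\K$, $\mu\in\KLD$, $\rho\ge0$. The triple $(S,I,O)$ is
\emph{$(\gamma,\mu,\rho)$-pIODS} if all behaviors of $S$ satisfy
\[
O(\xi_t,\nu_t)\le\max_{s\in[0;t]}\mu(\gamma(I(\xi_s,\nu_s)),t-s)+\rho,
\qquad t\in\N.
\]
It is \emph{pIODS} if this holds for some $(\gamma,\mu,\rho)$.
\end{definition}

\section{Controller Design}

We now turn to the question settled by the refinement theorem:
\begin{center}
\emph{When does a pIODS design for a model $\hat S$ yield a pIODS design for $S$?}
\end{center}

\subsection{Alternating simulation relations}\label{ss:asr}

\begin{definition}\label{d:asr}
Let $\kappa,\lambda\ge0$, $\beta\in\intco{0,1}$ and
$\sd:U_1\times U_2\to\R_{\ge0}$. Consider relations
$R(\varepsilon)\subseteq X_1\times X_2\times U_1\times U_2$, defined for
$\varepsilon\ge\kappa$ and non-decreasing in $\varepsilon$. They form a
\emph{$(\kappa,\beta,\lambda)$-approximate contractive alternating simulation
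relation (acASR)} from $S_1$ to $S_2$ with distance function $\sd$ if:
\begin{enumerate}
\item[(i)] each $x_1\in X_{10}$ has some $x_2\in X_{20}$ with
$(x_1,x_2)\in R_X(\kappa)$;
\item[(ii)] for all $\varepsilon\ge\kappa$, $(x_1,x_2)\in R_X(\varepsilon)$
and $u_1^c\in U_1^c(x_1)$, some $u_2^c\in U_2^c(x_2)$ makes
$(x_1,x_2,u_1^c,u_2^c)$ \emph{matched} for $R(\varepsilon)$, which means
\begin{equation}\label{e:match}
\begin{aligned}
&\forall u_2^d\;\exists u_1^d:\quad (x_1,x_2,u_1,u_2)\in R(\varepsilon)\quad\text{and}\\
&\forall x_2'\in r_2(x_2,u_2)\;\exists x_1'\in r_1(x_1,u_1):\
(x_1',x_2')\in R_X(\kappa+\beta\varepsilon+\lambda\sd(u_1,u_2)).
\end{aligned}
\end{equation}
\end{enumerate}
An \emph{alternating simulation relation (ASR)} is the member $H=R(0)$ of a
$(0,0,0)$-acASR. For it, the two relations in \eqref{e:match} are $H$ and
$H_X$. We call $H$ \emph{tight} if $(x_1,x_2,u_1^c,u_2^c)$ is matched for $H$
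whenever $(x_1,x_2,u_1,u_2)\in H$.
\end{definition}

The \emph{least precision} of a pair of states is
$e(x_1,x_2):=\inf\{\varepsilon\ge\kappa\mid(x_1,x_2)\in R_X(\varepsilon)\}$.
We say that it is \emph{attained} if
\begin{equation}\label{e:inf}
e(x_1,x_2)<\infty\implies(x_1,x_2)\in R_X(e(x_1,x_2)).
\end{equation}
Tightness and \eqref{e:inf} are the two technical conditions in
\cite[Theorem~5]{RT}.

\begin{definition}
An acASR $R(\varepsilon)$ from $\hat S$ to $S$ is an \emph{input-output acASR
(acAIOSR)} from $(\hat S,\hat I,\hat O)$ to $(S,I,O)$ with gains
$\gamma_I,\gamma_O\in\K$ if every $(\hat x,x,\hat u,u)\in R(\varepsilon)$
satisfies
\begin{equation}\label{e:costs}
\hat I(\hat x,\hat u)\le I(x,u)+\gamma_I(\varepsilon'),\qquad
O(x,u)\le\hat O(\hat x,\hat u)+\gamma_O(\varepsilon'),
\end{equation}
where $\varepsilon':=\max\{\varepsilon,\sd(\hat u,u)\}$. Its \emph{input
mismatch} is
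\[
\Gamma(x,u):=\sup\{\sd(\hat u,u)\mid\exists\varepsilon,\exists\hat x:
(\hat x,x,\hat u,u)\in R(\varepsilon)\},\qquad\sup\emptyset:=0.
\]
\end{definition}

The value $\Gamma=\infty$ is allowed. A pIODS bound that involves an infinite
input cost is read as trivially true.

\subsection{System composition}\label{ss:comp}

\begin{definition}\label{d:comp}
For an ASR $H$ from $S_1$ to $S_2$, the \emph{composition} $S_1\times_HS_2$
has states $X_1\times X_2$, initial states $(X_{10}\times X_{20})\cap H_X$,
controls $U_1^c\times U_2^c$ and disturbances $U_1^d\times U_2^d$. It moves
from $(x_1,x_2)$ to $(x_1',x_2')$ under $(u_1,u_2)$ exactly when
$x_i'\in r_i(x_i,u_i)$ for $i=1,2$ and
\[
(x_1,x_2,u_1,u_2)\in H,\qquad(x_1',x_2')\in H_X.
\]
For an acASR, $S_1\times_{R(\varepsilon)}S_2$ is defined in the same way,
except that the initial states are $(X_{10}\times X_{20})\cap R_X(\kappa)$ and
the displayed conditions become
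\[
(x_1,x_2,u_1,u_2)\in R(e),\qquad
(x_1',x_2')\in R_X(\kappa+\beta e+\lambda\sd(u_1,u_2)),
\]
with $e=e(x_1,x_2)<\infty$. A composition inherits the cost functions of
$S_2$.
\end{definition}

\begin{definition}\label{d:controller}
A control $(u_1^c,u_2^c)$ of a composition is \emph{admissible} at
$(x_1,x_2)$ if for every $u_2^d$ there is $u_1^d$ such that $(x_1,x_2)$ has a
successor under $(u_1,u_2)$. A \emph{controller} for $S_2$ is a system $S_1$
together with an ASR or acASR from $S_1$ to $S_2$ whose composition is
\emph{non-blocking}, i.e., has an admissible control at every reachable state.
\end{definition}

\subsection{Controller refinement}

Let $(\hat S_C,\hat R_C)$ be a controller for $\hat S$, and let
$R(\varepsilon)$ be an acASR from $\hat S$ to $S$. The symbolic closed loop
\[
S_C:=\hat S_C\times_{\hat R_C}\hat S,\qquad\text{with states }
x_C=(\hat x_C,\hat x)\text{ and inputs }u_C=(\hat u_C,\hat u),
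\]
will serve as the controller for $S$. We relate it to $S$ by ignoring the
components of $\hat S_C$:
\begin{equation}\label{e:RC}
R_C(\varepsilon):=\{(x_C,x,u_C,u)\mid(\hat x,x,\hat u,u)\in R(\varepsilon)\},
\qquad\sd_C(u_C,u):=\sd(\hat u,u).
\end{equation}
Thus $(x_C,x)\in R_{C,X}(\varepsilon)$ if and only if
$(\hat x,x)\in R_X(\varepsilon)$, and the least precision of $(x_C,x)$ is
$e(\hat x,x)$. The relation in \cite[Remark~2]{RT} also requires
$x_C\in\hat R_{C,X}$. This gives the same closed loop, because the initial
states of $S_C$ and both ends of its transitions lie in $\hat R_{C,X}$.

The first assertion of the following theorem is \cite[Theorem~5]{RT}, with the
controller made explicit.

\begin{theorem}\label{t:main}
Let $R(\varepsilon)$ be a $(\kappa,\beta,\lambda)$-acAIOSR from
$(\hat S,\hat I,\hat O)$ to $(S,I,O)$ that satisfies \eqref{e:inf}, with gains
$\gamma_I,\gamma_O$ and input mismatch $\Gamma$. Let $(\hat S_C,\hat R_C)$ be
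a controller for $\hat S$ such that $\hat R_C$ is a tight ASR and
$(S_C,\hat I,\hat O)$ is $(\hat\gamma,\hat\mu,\hat\rho)$-pIODS. Then
$(S_C,R_C(\varepsilon))$ is a controller for $S$, and
$(S_C\times_{R_C(\varepsilon)}S,I',O)$ is pIODS for $I':=\max\{I,\Gamma\}$.

More precisely, put $\kappa_\Delta:=\kappa/(1-\beta)$ and
$\rho_*:=\hat\rho+\hat\gamma(\gamma_I(\kappa_\Delta))+\gamma_O(\kappa_\Delta)$.
For every $q\in\intoo{0,1}$ and every $\rho>\rho_*$ there is $\gamma\in\K$
such that the $S$-component $(\xi,\nu)$ of every closed-loop behavior
satisfies
\begin{equation}\label{e:main}
O(\xi_t,\nu_t)\le\max_{s\in[0;t]}q^{t-s}\gamma(I'(\xi_s,\nu_s))+\rho,
\qquad t\in\N.
\end{equation}
\end{theorem}

The proof rests on two lemmas, which are proved in the Appendix.

\begin{lemma}\label{l:step}
Under the hypotheses of Theorem~\ref{t:main}, let
$(x_C,x)\in R_{C,X}(\varepsilon)$ and let $u_C^c$ be an admissible control of
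$S_C$ at $x_C$. Then some $u^c\in U^c(x)$ makes $(x_C,x,u_C^c,u^c)$ matched
for $R_C(\varepsilon)$.
\end{lemma}

\begin{lemma}\label{l:gain}
Let $\mu\in\KLD$ and $\theta,q\in\intoo{0,1}$. Let $f:\R_{\ge0}\to\R_{\ge0}$
be continuous and non-decreasing, and let $\eta>f(0)$. Then there is
$\gamma_f\in\K$ with
\[
\mu(f(\theta^jc),k)\le q^{j+k}\gamma_f(c)+\eta\qquad
\text{for all }c\ge0\text{ and }j,k\in\N.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{The controller.} The family $R_C(\varepsilon)$ inherits monotonicity and
condition (i) of Definition~\ref{d:asr} from $R(\varepsilon)$. Condition (ii)
follows from Lemma~\ref{l:step}, since every element of $U_C^c(x_C)$ is
admissible at $x_C$. Hence $R_C(\varepsilon)$ is an acASR.

Let $(x_C,x)$ be reachable in the closed loop. Then $e(\hat x,x)$ is finite,
and $x_C$ is reachable in $S_C$, so it has an admissible control $u_C^c$. By
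\eqref{e:inf}, Lemma~\ref{l:step} applies with $\varepsilon=e(\hat x,x)$ and
gives $u^c\in U^c(x)$. For every $u^d$ the set $r(x,u)$ is non-empty, so
\eqref{e:match} supplies $u_C^d$ and a closed-loop transition from $(x_C,x)$.
The closed loop is therefore non-blocking.

\emph{The error.} Fix a closed-loop behavior. Let $(\hat\xi,\hat\nu)$ and
$(\xi,\nu)$ be its components in $\hat S$ and $S$, and put
\[
\varepsilon_t:=e(\hat\xi_t,\xi_t),\qquad
c_t:=\max\{I(\xi_t,\nu_t),\sd(\hat\nu_t,\nu_t)\}.
\]
Definition~\ref{d:comp} gives
\[
(\hat\xi_t,\xi_t,\hat\nu_t,\nu_t)\in R(\varepsilon_t),\qquad
\varepsilon_0=\kappa,\qquad
\varepsilon_{t+1}\le\kappa+\beta\varepsilon_t+\lambda c_t.
\]
In particular, $c_t\le I'(\xi_t,\nu_t)$. Set $\theta:=(1+\beta)/2$,
$L:=1+\lambda/(\theta-\beta)$ and $w_t:=\max_{s\in[0;t]}\theta^{t-s}c_s$. Then
$\varepsilon_t\le\kappa_\Delta+Lw_t$. This holds for $t=0$, and by induction
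\[
\varepsilon_{t+1}\le\kappa+\beta\kappa_\Delta+(\beta L+\lambda)w_t
\le\kappa_\Delta+L\theta w_t\le\kappa_\Delta+Lw_{t+1}.
\]
As $c_t\le w_t$ and $L\ge1$, the number $\varepsilon'$ in \eqref{e:costs} at
time $t$ is also at most $\kappa_\Delta+Lw_t$.

\emph{The pIODS inequality.} Define the continuous, non-decreasing functions
\[
a(w):=\hat\gamma\big(w+\gamma_I(\kappa_\Delta+Lw)\big),\qquad
b(w):=\gamma_O(\kappa_\Delta+Lw),
\]
so that $\rho_*=\hat\rho+a(0)+b(0)$. The $S_C$-component of our behavior is a
behavior of $S_C$, which is $(\hat\gamma,\hat\mu,\hat\rho)$-pIODS. Together
with \eqref{e:costs}, this yields
\begin{equation}\label{e:raw}
O(\xi_t,\nu_t)\le\hat\rho+\max_{s\in[0;t]}\hat\mu(a(w_s),t-s)+b(w_t).
\end{equation}
Let $\delta:=(\rho-\rho_*)/2$. Apply Lemma~\ref{l:gain} with $\mu=\hat\mu$ to
$(f,\eta)=(a,a(0)+\delta)$ and to $(f,\eta)=(b,b(0)+\delta)$, and put
$\gamma:=2\max\{\gamma_a,\gamma_b\}\in\K$. This function does not depend on
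the behavior. Write $M_t:=\max_{s\in[0;t]}q^{t-s}\gamma(c_s)$. Each $w_s$
equals $\theta^jc_{s-j}$ for some $j\in[0;s]$, so for $s\le t$
\[
\hat\mu(a(w_s),t-s)\le q^{t-(s-j)}\gamma_a(c_{s-j})+a(0)+\delta
\le\tfrac12M_t+a(0)+\delta.
\]
In the same way, $b(w_t)=\hat\mu(b(w_t),0)\le\tfrac12M_t+b(0)+\delta$. Now
\eqref{e:raw} gives $O(\xi_t,\nu_t)\le M_t+\rho$, which implies
\eqref{e:main}.
\end{proof}

\begin{remark}
The proof also avoids three steps of the arXiv version of \cite{RT} that need
repair. First, the proof of Theorem~4 there bounds past symbolic input costs
with the present error. They must be bounded with past errors, which is why
Lemma~\ref{l:gain} has two indices. Second, the proof of Lemma~7 there
iterates $\max\{2\mu_a(\cdot,1),2\mu_b(\cdot,1)\}$, which is not a contraction
for $\mu_a(c,t)=\mu_b(c,t)=(3/4)^tc$. Third, Lemma~3 there deduces
non-blocking from the acASR and \eqref{e:inf} alone, although condition (ii)
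is void when $U_1^c(x_1)=\emptyset$. We deduce it from non-blocking of the
symbolic closed loop.
\end{remark}

\begin{remark}
For $\kappa=0$, the offset $\rho=\rho_*=\hat\rho$ is also available if the
rate is not prescribed. This is not needed for Theorem~\ref{t:main}, and it
follows from \eqref{e:raw} by the standard iteration of a contraction, cf.\
\cite[Theorem~1]{KM20}. In this case $\phi(w):=w+a(w)+b(w)$ is an unbounded
function in $\K$. Put
\[
g(y):=\max\{\hat\mu(y,1),\phi(\theta\phi^{-1}(y))\}.
\]
Then $g\in\K$ and $g(y)<y$ for $y>0$. The iterates $g^t(y)$ therefore decrease
strictly to the only fixed point $0$, and $\mu(c,t):=2g^t(c/2)$ is in $\KLD$.
Since $\hat\mu(\phi(\theta^jc),k)\le g^{j+k}(\phi(c))$, each of the last two
terms of \eqref{e:raw} is at most $\max_{s\in[0;t]}g^{t-s}(\phi(c_s))$. Hence
the closed loop is $(2\phi,\mu,\hat\rho)$-pIODS.
\end{remark}

The freedom to choose $q$ comes from the offset and does not make the closed
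loop any faster, as a scalar example shows.

\begin{example}
Let $S$ be $x^+=x/2+u^d$ on $\R$, with $X_0=\{0\}$, a single control, and
costs $I=|u^d|$, $O=|x|$. Let $\hat S=\hat S_C$ have one (initial) state, one
input, a self-loop and zero costs, and let $\hat R_C$ be the full relation.
The condition $|x|\le\varepsilon$ defines a $(0,\tfrac12,1)$-acAIOSR with
$\sd=|u^d|$ and identity gains. Theorem~\ref{t:main} applies with $I'=I$ and
$\rho_*=0$. A single disturbance of size $c>0$ at time $0$ produces the output
cost $2^{1-t}c$ for $t\ge1$, so \eqref{e:main} requires
\[
\gamma(c)\ge\sup_{t\ge1}q^{-t}[2^{1-t}c-\rho]_+.
\]
The supremum is finite for every $\rho>0$, but it is infinite for $\rho=0$ and
$q<1/2$. Thus the strict inequality $\rho>\rho_*$ in the second assertion of
Theorem~\ref{t:main} cannot be dropped.
\end{example}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:step}]
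Write $u_C^c=(\hat u_C^c,\hat u^c)$. By admissibility, each $\hat u^d$ has
some $\hat u_C^d$ with $\hat r(\hat x,\hat u)\neq\emptyset$ and
$(\hat x_C,\hat x,\hat u_C,\hat u)\in\hat R_C$. Hence
$\hat u^c\in\hat U^c(\hat x)$, and by tightness
$(\hat x_C,\hat x,\hat u_C^c,\hat u^c)$ is matched for $\hat R_C$. By
Definition~\ref{d:asr}(ii), we can choose $u^c\in U^c(x)$ such that
$(\hat x,x,\hat u^c,u^c)$ is matched for $R(\varepsilon)$.

We chain the two matches. Given $u^d$, the match for $R(\varepsilon)$ supplies
$\hat u^d$ with $(\hat x,x,\hat u,u)\in R(\varepsilon)$, and the match for
$\hat R_C$ then supplies $\hat u_C^d$ with
$(\hat x_C,\hat x,\hat u_C,\hat u)\in\hat R_C$. Given $x'\in r(x,u)$, the
former supplies $\hat x'\in\hat r(\hat x,\hat u)$ with
$(\hat x',x')\in R_X(\kappa+\beta\varepsilon+\lambda\sd(\hat u,u))$, and the
latter then supplies $\hat x_C'\in\hat r_C(\hat x_C,\hat u_C)$ with
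$(\hat x_C',\hat x')\in\hat R_{C,X}$. So $(\hat x_C',\hat x')$ is a successor
of $x_C$ under $u_C$ in $S_C$. In view of \eqref{e:RC}, this is
\eqref{e:match} for $R_C(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gain}]
Define
\[
\gamma_f(c):=c+\sum_{j,k\in\N}q^{-(j+k)}\big[\mu(f(\theta^jc),k)-\eta\big]_+.
\]
Each term of the sum is continuous and non-decreasing in $c$, and it vanishes
at $c=0$ because $\mu(f(0),k)\le f(0)<\eta$. For $c\le\bar c$ we have
\[
\mu(f(\theta^jc),k)\le\min\{f(\theta^j\bar c),\ \mu(f(\bar c),k)\}.
\]
The first entry is below $\eta$ for all large $j$, and the second for all
large $k$. So only finitely many terms are non-zero on $[0,\bar c]$, and
therefore $\gamma_f\in\K$. Keeping only the term with index $(j,k)$ gives the
inequality.
\end{proof}

\end{document}
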